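\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Loss}{\mathfrak{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\bf Privacy Aware Learning from a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax theorems of Duchi, Jordan and Wainwright
for convex risk minimization under local privacy. The lower bounds, for both
mutual information and differential privacy, all come from one application of
the Cauchy--Schwarz inequality to a likelihood ratio. The argument covers every
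dimension and sample size, and it improves each explicit constant in the
original theorems.
\end{abstract}

\section{Introduction}

When people randomize their data before handing it to a learner, the learner
needs more data. Duchi, Jordan and Wainwright~\cite{DJW} determined how much
more. In their $d$-dimensional problems, a sample of size $n$ is worth about
$nI^*/d$ ordinary observations under optimal privacy at information level
$I^*$, and about $n\alpha^2/d$ under $\alpha$-differential privacy. This paper
gives an elementary proof of that tradeoff.

Formally, let $\Theta\subset\R^d$ be compact and convex, let $\ell(x,\theta)$
be convex in $\theta$, and let $X_1,\dots,X_n$ be independent with unknown law
$P$. A method sees a randomized message $Z_i$ in place of each $X_i$ and
returns $\hat\theta\in\Theta$. The question is how small it can make the
expected excess risk
\begin{equation}\label{eq:excess}
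  \E R(\hat\theta)-\min_{\theta\in\Theta}R(\theta),
  \qquad\text{where } R(\theta)=\E_P\,\ell(X,\theta).
\end{equation}

\subsection{Prior work}

The proof in~\cite{DJW} first computes the optimal channels, using a measurable
Choquet representation, Karush--Kuhn--Tucker conditions and a linear program.
It then follows Agarwal et al.~\cite{ABRW} in reducing optimization to testing.
That stage uses two packings of the hypercube, four mutual information
calculations, information bounds imported from~\cite{DJW2}, Fano's inequality,
and Le Cam's inequality in small dimensions.

Later work offers other routes to parts of the result. Duchi and
Rogers~\cite{DR}, Acharya, Canonne, Sun and Tyagi~\cite{ACST}, and Barnes and
\"Ozg\"ur~\cite{BO} prove general contraction inequalities for constrained
estimation. Acharya, Canonne, Mayekar and Tyagi~\cite{ACMT} combine such an
inequality with Assouad's method to treat differentially private optimization.
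They allow adaptively chosen channels, but assume that $n$ is large and do not
obtain the factor $\sqrt{\log d}$ on the $\ell_1$-ball. The shortest argument
we know for that factor is Ullman's bound for private selection~\cite{U}, which
passes from Parseval's identity through mutual information to Fano's
inequality. We know of no later proof of the theorems for channels that
minimize mutual information.

Our ingredients have clear precedents. Proposition~\ref{prop:dp}(a) is Ullman's
Parseval step, and posterior means also drive~\cite{ACST,BO}.
Lemma~\ref{lem:main} joins a $\chi^2$ substitute for Fano's inequality (see
Guntuboyina~\cite{G}) to the sequential $\chi^2$ tensorization used by Duchi
and Ruan~\cite{DRu}. Proposition~\ref{prop:opt} uses the backward channel
argument of rate distortion theory~\cite[Chapter~10]{CT}. The hard
distributions, the linear and median losses, and the privacy mechanisms come
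from~\cite{DJW,ABRW}. Our last construction is a convex form of pointer
chasing, a problem studied under local privacy by Joseph, Mao and
Roth~\cite{JMR}. By other methods, Dagan and Feldman~\cite{DF} prove
exponential non-interactive lower bounds for Euclidean Lipschitz losses.

\subsection{Our setting}

The main result of~\cite{DJW} is stated there as Theorems~1--5. We prove all
five, in the same model and with the same numbering. The lower bounds are
proved from first principles. The upper bounds quote only the standard
convergence rate of mirror descent. We do not need, and do not reprove, the
descriptions in~\cite{DJW} of the optimal differentially private channel and of
optimal channels on general polytopes.

\subsection{Outline and techniques}

If we bias the $j$th coordinate of the data by $\delta$, the likelihood of the
messages is multiplied by exactly $\prod_i(1+\delta m_{ij})$, where $m_{ij}$ is
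the posterior mean of $X_{ij}$. Privacy makes these means small, so the product
has a small second moment. Cauchy--Schwarz then shows that $\hat\theta$ cannot
align with the bias. This one estimate replaces the packings, the testing
inequalities and the bounds on the information in the messages.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:rates} states
the theorems. Section~\ref{sec:channels} records what we need about private
channels. Section~\ref{sec:proofs} proves the lower bounds, and
Section~\ref{sec:discussion} concludes. Two short appendices treat the optimal
channel and the upper bounds.

\paragraph{Notation}
We write $\B_p(r)$ for the centered $\ell_p$-ball of radius $r$ in $\R^d$,
$e_j$ for the standard basis vectors, $H$ for entropy and $I$ for mutual
information. Logarithms are natural and $\sign 0=0$. The letters $c,C$ denote
positive constants, and $a\asymp b$ means $cb\le a\le Cb$. When $\alpha=O(1)$,
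constants may depend on the upper bound for $\alpha$.

\section{Problem Formulation}\label{sec:model}

\subsection{Communication protocol}

For $p\in\{1,\infty\}$ and $M\ge L>0$, let $\Q_p(L,M)$ be the set of Markov
kernels $Q$ from $\B_p(L)$ to $\B_p(M)$ such that $Q(\cdot\mid g)$ has mean
$g$. In the \emph{gradient protocol}, one such $Q$ is fixed. The method chooses
$\theta_i\in\Theta$ using the earlier messages and receives
$Z_i\sim Q(\cdot\mid g(X_i,\theta_i))$. Here
$g(x,\theta)\in\partial\ell(x,\theta)$ is a selection of subgradients, given
together with the loss.

In the \emph{non-interactive protocol}, $Z_i\sim Q_i(\cdot\mid X_i)$
independently, for kernels $Q_i$ fixed in advance with arbitrary output spaces.
For a linear loss the gradient does not depend on $\theta$, so the gradient
protocol is itself non-interactive.

In both protocols the method may use a random seed $Z_0$ independent of the
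data. We write $Z_{<i}=(Z_0,\dots,Z_{i-1})$ and call any measurable function of
$(Z_0,\dots,Z_n)$ a \emph{statistic}.

\subsection{Optimal local privacy}

A channel $Q\in\Q_p(L,M)$ is \emph{optimally locally private} if it minimizes
$\sup I(g;Z)$ over $\Q_p(L,M)$, the supremum being over all laws of the input
$g$. The minimum is denoted by $I^*$. A channel is
\emph{$\alpha$-differentially private} if $Q(S\mid x)\le e^\alpha Q(S\mid x')$
for all events $S$ and inputs $x,x'$. The optimally differentially private
channels of~\cite{DJW} attain the least possible $\alpha$ in $\Q_p(L,M)$; we
use nothing else about them.

\subsection{Minimax error}

For a class $\Loss$ of losses and a fixed gradient channel,
$\epsilon_n^*(\Loss,\Theta)$ is the infimum over methods of the supremum
of~\eqref{eq:excess} over $P$ and $\ell\in\Loss$. In the non-interactive
protocol we also take the infimum over $\alpha$-differentially private
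$Q_1,\dots,Q_n$, and write $\epsilon_n^*(\Loss,\Theta,\alpha)$. The data owners
know the loss. Each lower bound below uses a single loss, which the method may
know as well.

\section{Optimal Learning Rates and Tradeoffs}\label{sec:rates}

\subsection{Loss functions and stochastic gradient methods}

Let $\Loss_p$ be the class of convex losses whose subgradients lie in
$\B_p(L)$. Let $\Loss_p^{\rm lin}$ be the subclass of losses of the form
$\ip{\phi(x)}{\theta}$.

We quote the following result~\cite[Sections 2.2--2.3]{NJLS}. If $R$ is convex
and $\E[Z_i\mid Z_{<i}]\in\partial R(\theta_i)$, then averaged stochastic
mirror descent has expected excess risk at most
\begin{equation}\label{eq:md}
\begin{aligned}
  &CMr\sqrt{\log(2d)/n} &&\text{if }\Theta=\B_1(r)\text{ and }\|Z_i\|_\infty\le M,\\
  &CMr/\sqrt n &&\text{if }\Theta\subset\B_2(r)\text{ and }\|Z_i\|_2\le M.
\end{aligned}
\end{equation}

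\subsection{Minimax error bounds under privacy}

All statements hold for every $n,d\ge1$. We begin with mutual information.

\begin{theorem}\label{thm:1}
Let $Q\in\Q_\infty(L,M)$ be optimally locally private.
\begin{itemize}
\item[(a)] If $\Theta\supset\B_\infty(r)$, then
$\displaystyle\epsilon_n^*(\Loss_\infty,\Theta)\ge
\frac14\min\Big\{rLd,\ \frac{Mrd}{2\sqrt n}\Big\}$.
\item[(b)] If $\Theta=\B_1(r)$, then
$\displaystyle\epsilon_n^*(\Loss_\infty,\Theta)\ge
\frac14\min\Big\{rL,\ \frac{Mr\sqrt{\log(2d)}}{3\sqrt n}\Big\}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:2}
Let $Q\in\Q_1(L,M)$ be optimally locally private. If
$\Theta\supset\B_\infty(r)$, then
\[
  \epsilon_n^*(\Loss_1,\Theta)\ge
  \frac14\min\Big\{rL,\ \frac{Mr\sqrt d}{2\sqrt n}\Big\}.
\]
\end{theorem}

In~\cite{DJW}, Theorem~\ref{thm:2} is written in terms of
$\Delta=\sinh\gamma/(\cosh\gamma+d-1)$. The $\gamma$ defined there solves
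$\Delta=L/M$, so the rates agree. We turn to differential privacy.

\begin{theorem}\label{thm:3}
Let $Q\in\Q_\infty(L,M)$ be $\alpha$-differentially private, optimal or not,
with $\alpha\le5/4$. Then
\[
  \epsilon_n^*(\Loss_\infty,\B_1(r))\ge
  \frac{rL}4\min\Big\{1,\ \frac{\sqrt{d\log(2d)}}{3\alpha\sqrt n}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:4}
For $\alpha=O(1)$,
\[
  \epsilon_n^*(\Loss_\infty^{\rm lin},\B_1(r),\alpha)\asymp
  rL\min\Big\{1,\ \frac{\sqrt{d\log(2d)}}{\alpha\sqrt n}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:5}
Let $p\in[1,2]$ and $q\in[2,\infty]$ be conjugate, and let $\alpha=O(1)$. Then
\begin{equation}\label{eq:linear}
  c\,rL\min\Big\{\frac{d^{1-1/q}}{\alpha\sqrt n},\ (\alpha\sqrt n)^{-1/q},\ 1\Big\}
  \le\epsilon_n^*(\Loss_p^{\rm lin},\B_q(r),\alpha)
  \le C\,rL\min\Big\{\frac{d^{1-1/q}}{\alpha\sqrt n},\ 1\Big\}.
\end{equation}
For every $\Theta\supset\B_q(r)$,
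\begin{equation}\label{eq:general}
  \epsilon_n^*(\Loss_p,\Theta,\alpha)\ge
  c\,rL\min\Big\{\frac{d}{\alpha\sqrt n},\ 1\Big\}.
\end{equation}
\end{theorem}

For optimal channels, these bounds give the following tradeoffs.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] In Theorem~\ref{thm:1}(b),
$\epsilon_n^*\asymp rL\min\{1,\sqrt{d\log(2d)/(nI^*)}\}$.
\item[(b)] In Theorem~\ref{thm:2}, if also $\Theta\subset\B_\infty(Cr)$ and
$M\ge dL$, then $\epsilon_n^*\asymp rL\min\{1,d/\sqrt{nI^*}\}$. The upper bound
does not need $M\ge dL$.
\item[(c)] In Theorem~\ref{thm:3}, if $\alpha$ is the least level attainable in
$\Q_\infty(L,M)$, then
$\epsilon_n^*\asymp rL\min\{1,\sqrt{d\log(2d)/(n\alpha^2)}\}$.
\end{itemize}
\end{corollary}

\paragraph{Remarks}
Apart from the constants, three points need comparison with~\cite{DJW}.

First, \eqref{eq:general} is stated there with $d^{1-1/q}$ in place of $d$.
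Its proof inscribes a cube in $\B_q(r)$, which gives only $d^{-1/q}$ as the
second entry of the minimum. Our construction gives the stated entry $1$.

Second, conjugacy of $p$ and $q$ is the convention of~\cite{DJW}. We use it
only for the entry $1$ in the upper bound of~\eqref{eq:linear}; the rest of
Theorem~\ref{thm:5} holds for all $p\in[1,2]$. That entry fails for $p=2$ and
$q=\infty$. With $n=1$ and the loss $-Ld^{-1/2}\ip x\theta$ on $\{\pm1\}^d$,
inequality~\eqref{eq:signs} below with $a=1$ gives an error of at least
$rL\sqrt d/8$.

Third, the corollaries in~\cite{DJW} omit the minimum with $1$, so they concern
large $n$. The counterpart of part~(b) also assumes only $M\ge2L$, which is too
weak for its lower bound. At $M=2L$ we have $I^*\le\log(2d)$, while
\eqref{eq:md} gives an error of at most $CrL\sqrt{d/n}$.

\section{Optimal privacy-preserving distributions}\label{sec:channels}

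Let $\V$ be the vertex set of $\B_p(1)$, so that $\V=\{\pm1\}^d$ for $p=\infty$
and $\V=\{\pm e_j\}_{j\le d}$ for $p=1$. For $v\in[-1,1]^d$ define
\[
  P_v(x)=\frac1{|\V|}\prod_{j=1}^d(1+v_jx_j),\qquad x\in\V.
\]
For $p=\infty$, the coordinates are independent signs with means $v_j$. For
$p=1$, we pick a uniform coordinate $j$ and give it a sign with mean $v_j$. In
both cases $\E X_j^2=w$ and $\E X_j=wv_j$, where $w=1$ for $p=\infty$ and
$w=1/d$ for $p=1$.

An optimal channel acts on this family by shrinking the parameter.

\begin{proposition}\label{prop:opt}
Let $Q\in\Q_p(L,M)$ be optimally locally private and put $\rho=L/M$. If
$X\sim P_v$ and $Z\sim Q(\cdot\mid LX)$, then $Z/M\sim P_{\rho v}$.
\end{proposition}

Appendix~\ref{app:opt} derives this from the equality case of Gibbs'
inequality. For differential privacy, no optimality is needed. Throughout, put
$\beta=(e^\alpha-1)/2$. Then $\beta\le\alpha$ for $\alpha\le5/4$, and
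$\beta\asymp\alpha$ for $\alpha=O(1)$.

\begin{proposition}\label{prop:dp}
Let $Z$ be an $\alpha$-differentially private view of $X\sim P_v$.
\begin{itemize}
\item[(a)] If $\V=\{\pm1\}^d$ and $v=0$, then $\|\E[X\mid Z]\|_2\le\beta$.
\item[(b)] If $\V=\{\pm e_1,\dots,\pm e_d\}$ and $v_j=0$, then
$|\E[X_j\mid Z]|\le\beta/d$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $f$ be the density of the posterior law of $X$ with respect to $P_v$. It
has mean $1$, and Bayes' rule gives $\max f\le e^\alpha\min f$ almost surely.
Hence $\max f-\min f\le2\beta$. In~(a), the functions $1,x_1,\dots,x_d$ are
orthonormal, so Bessel's inequality gives
$\|\E[X\mid Z]\|_2^2\le\operatorname{Var}_{P_0}(f)\le\beta^2$. In~(b),
$\E[X_j\mid Z]=(f(e_j)-f(-e_j))/(2d)$.
\end{proof}

\section{Proofs of Statistical Rates}\label{sec:proofs}

This section proves the lower bounds. The upper bounds and
Corollary~\ref{cor} are proved in Appendix~\ref{app:upper}.

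\subsection{Reduction to a second moment}

Fix a method in either protocol, and write $\E_v$ for expectation when the data
have law $P_v$. Suppose that $v_j=0$, so that
$P_{v+te_j}(x)=(1+tx_j)P_v(x)$ for $|t|\le1$. Define
\[
  m_{ij}=\E_v[X_{ij}\mid Z_0,\dots,Z_i].
\]
Given $Z_{<i}$, passing from $v$ to $v+te_j$ multiplies the joint law of
$(X_i,Z_i)$ by $1+tX_{ij}$. Averaging out $X_i$ gives
\begin{equation}\label{eq:score}
  \operatorname{Law}_{v+te_j}(Z_i\mid Z_{<i})
  =(1+tm_{ij})\operatorname{Law}_v(Z_i\mid Z_{<i}),
  \qquad \E_v[m_{ij}\mid Z_{<i}]=0.
\end{equation}

\begin{lemma}\label{lem:main}
Let $v$ vanish on a set $J$ of $k\ge1$ coordinates, and let $0<\delta\le1$.
Suppose that there are constants $a_{ij}$ with
\[
  \E_v[m_{ij}^2\mid Z_{<i}]\le a_{ij}
  \quad\text{and}\quad
  \delta^2\sum_{i=1}^na_{ij}\le\log(1+k/2)
  \qquad\text{for } j\in J.
\]
Draw $(j,\sigma)$ uniformly from $J\times\{\pm1\}$, and draw the data from
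$P_{v+\sigma\delta e_j}$. Then every statistic $T\in\R^J$ with $\|T\|_2\le1$
satisfies $\E[\sigma T_j]\le3/4$.
\end{lemma}

\begin{proof}
By~\eqref{eq:score}, the likelihood ratio of the messages with respect to their
law under $v$ is $\Lambda_{j\sigma}=\prod_i(1+\sigma\delta m_{ij})$.
Conditioning successively gives
\[
  \E_v(\Lambda_{j\sigma}-1)^2=\E_v\Lambda_{j\sigma}^2-1
  \le\prod_i(1+\delta^2a_{ij})-1\le k/2.
\]
Since $\sum_\sigma\sigma T_j=0$, Cauchy--Schwarz yields
\[
  \E[\sigma T_j]
  =\frac1{2k}\sum_{j,\sigma}\E_v\big[\sigma T_j(\Lambda_{j\sigma}-1)\big]
  \le\sqrt{\frac{\E_v\|T\|_2^2}{k}}\,\sqrt{\frac k2}
  \le\frac1{\sqrt2}<\frac34.\qedhere
\]
\end{proof}

We use the lemma in two ways. In the first, every coordinate is biased. Suppose
that $\E_v[m_{ij}^2\mid Z_{<i}]\le a$ for all $i,j$ and all $v$ with $v_j=0$.
Draw $\sigma$ uniformly from $\{\pm1\}^d$, and draw the data from
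$P_{\delta\sigma}$. Condition on all the signs except $\sigma_j$ and apply the
lemma with $k=1$. Since $1/4<\log(3/2)$, every statistic $T_j\in[-1,1]$
satisfies
\begin{equation}\label{eq:signs}
  \E[\sigma_jT_j]\le\frac34
  \qquad\text{when }\delta=\min\Big\{1,\frac1{2\sqrt{na}}\Big\}.
\end{equation}
In the second, one unknown coordinate is biased.

\begin{lemma}\label{lem:ball}
Let $\V=\{\pm1\}^d$, $\Theta=\B_1(r)$ and $\ell(x,\theta)=-L\ip x\theta$.
Suppose that the protocol is non-interactive and that
$\E_0\sum_jm_{ij}^2\le\kappa$ for every $i$. Then under some $P_v$ the expected
excess risk is at least $rL\delta/4$, where
$\delta=\min\{1,\frac13\sqrt{d\log(2d)/(n\kappa)}\}$.
\end{lemma}

\begin{proof}
The pair $(X_i,Z_i)$ is independent of $Z_{<i}$, so we may take
$a_{ij}=\E_0m_{ij}^2$. By Markov's inequality, the set $J$ of coordinates with
$\sum_ia_{ij}\le2n\kappa/d$ has size $k\ge d/2$. Since
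$(1+k/2)^4\ge(2k)^2\ge4k\ge2d$, each $j\in J$ satisfies
\[
  \delta^2\sum_ia_{ij}\le\tfrac14\log(2d)\le\log(1+k/2).
\]
Under $P_{\sigma\delta e_j}$ the excess risk is
$L\delta(r-\sigma\hat\theta_j)$. Apply Lemma~\ref{lem:main} to
$T=(\hat\theta_j/r)_{j\in J}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}

Put $\rho=L/M$ and $Y_i=Z_i/M$. Theorem~\ref{thm:1}(a) and Theorem~\ref{thm:2}
are the cases $p=\infty$ and $p=1$ of one argument.

\paragraph{Constructing the loss}
For $x\in\V$ let $\ell(x,\theta)=L\sum_j|x_j|\,|\theta_j-rx_j|$, which belongs
to $\Loss_p$. Let $T_j$ be $\hat\theta_j/r$ clipped to $[-1,1]$. Under
$P_{\delta\sigma}$, with $\sigma\in\{\pm1\}^d$,
\[
  R(\hat\theta)=wL\sum_j\big(\max\{r,|\hat\theta_j|\}-r\delta\sigma_jT_j\big).
\]
Comparing with the point $r\sigma\in\Theta$ shows that the excess risk is at
least $wrL\delta\sum_j(1-\sigma_jT_j)$.

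\paragraph{Bounding the posterior means}
At a query $\theta$, select the subgradient with $g_j=-Lx_j$ if
$|\theta_j|\le r$, and $g_j=L|x_j|\sign\theta_j$ otherwise. If $X\sim P_v$,
then $g/L\sim P_\mu$, where $\mu_j=-v_j$ in the first case and
$\mu_j=\sign\theta_j$ in the second. By Proposition~\ref{prop:opt}, the law of
$Y_i$ given $Z_{<i}$ is $P_{\rho\mu}$. Changing $v_j$ from $0$ to $t$ therefore
multiplies this law by $1-t\rho Y_{ij}$ or leaves it unchanged.
By~\eqref{eq:score}, $m_{ij}$ is $-\rho Y_{ij}$ or $0$, and so
$\E_v[m_{ij}^2\mid Z_{<i}]\le w\rho^2$.

\paragraph{Applying the second moment bound}
By~\eqref{eq:signs} with $a=w\rho^2$, the expected excess risk averaged over
$\sigma$ is at least
\[
  \frac{dwrL}4\min\Big\{1,\frac1{2\rho\sqrt{nw}}\Big\}.
\]
This is Theorem~\ref{thm:1}(a) for $w=1$ and Theorem~\ref{thm:2} for $w=1/d$.

For Theorem~\ref{thm:1}(b), take the linear loss of Lemma~\ref{lem:ball}. Then
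$Y_i\sim P_{-\rho v}$, so $m_{ij}=-\rho Y_{ij}$ and that lemma applies with
$\kappa=d\rho^2$.\qed

\subsection{Proof of Theorems~\ref{thm:3} and~\ref{thm:4}}

With the linear loss of Lemma~\ref{lem:ball}, the messages in either theorem
are non-interactive and $\alpha$-differentially private. By
Proposition~\ref{prop:dp}(a), that lemma applies with $\kappa=\beta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:5}}

Since $\Loss_1\subset\Loss_p$, it suffices to use losses in $\Loss_1$.

\paragraph{Linear losses}
Put $s=2\beta\sqrt n$ and $k=\min\{d,\lceil s\rceil\}$. Take
$\V=\{\pm e_1,\dots,\pm e_k\}$ and $\ell(x,\theta)=-L\ip x\theta$. By
Proposition~\ref{prop:dp}(b) in dimension $k$, inequality~\eqref{eq:signs}
holds with $\delta=\min\{1,k/s\}$.

Let $T_j=1$ if $\hat\theta_j>0$ and $T_j=-1$ otherwise, and let $F$ be the
fraction of $j\le k$ with $T_j=\sigma_j$. Then $\E F\le7/8$, so
$\E\sqrt F\le15/16$. H\"older's inequality and $q\ge2$ give
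\[
  \sum_{j\le k}\sigma_j\hat\theta_j\le r(Fk)^{1-1/q}\le rk^{1-1/q}\sqrt F.
\]
The risk is $-(L\delta/k)\sum_{j\le k}\sigma_j\theta_j$, with minimum
$-rL\delta k^{-1/q}$. The average excess risk is thus at least
$rL\delta k^{-1/q}/16$. If $d\le s$, then $\delta k^{-1/q}=d^{1-1/q}/s$.
Otherwise $\delta=1$ and $k\le2\max\{s,1\}$. This proves the lower bound
in~\eqref{eq:linear}.

\paragraph{General losses}
Half of the owners will hold tables of signs. The other half will know which
entry of the table matters. Let $\A=\{e_j+e_{j'}:2\le j<j'\le d\}$, or
$\A=\{0\}$ if $d\le2$. In both cases $|\A|\ge d^2/9$. A datum is either a table
$x\in\{\pm1\}^\A$ or an index $b\in\A$; this finite set of data can be encoded
in $\R^d$. Define a loss in $\Loss_1$ by
\[
  \ell(x,\theta)=\frac L3\max_{u\in\A}\big(\ip u\theta-x_u\theta_1\big),
  \qquad
  \ell(b,\theta)=-\frac L3\ip b\theta.
\]

Fix the channels, and suppose first that every owner holds a uniform table. By
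Proposition~\ref{prop:dp}(a), some $b\in\A$ has
$\sum_i\E_0m_{ib}^2\le9n\beta^2/d^2$. Hence Lemma~\ref{lem:main} applies with
$J=\{b\}$ and $\delta=\min\{1,d/(6\beta\sqrt n)\}$.

Now draw a uniform sign $\sigma$. Let each datum be this index $b$ with
probability $1/2$, and otherwise a table from $P_{\sigma\delta e_b}$. The
resulting messages can be simulated from messages about tables alone: use the
seed to replace each $Z_i$, with probability $1/2$, by a draw from
$Q_i(\cdot\mid b)$. The lemma therefore applies to the statistic equal to $1$
if $\hat\theta_1>0$ and to $-1$ otherwise. It shows that
$\sigma\hat\theta_1\le0$ with probability at least $1/8$.

Choosing $u=b$ in the maximum gives
\[
  R(\theta)=\frac L6\,\E\max_{u\in\A}\big(\ip{u-b}\theta-X_u\theta_1\big)
  \ge-\frac{L\delta}6\,\sigma\theta_1,
  \qquad X\sim P_{\sigma\delta e_b}.
\]
Equality holds at $\theta^\circ=\frac r3(\sigma e_1+2b)\in\B_2(r)\subset\Theta$,
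because $\ip{u-b}{\theta^\circ}\le-2|\theta_1^\circ|$ for $u\ne b$. Thus
$R(\theta^\circ)=-rL\delta/18$, whereas $R(\hat\theta)\ge0$ whenever
$\sigma\hat\theta_1\le0$. The average excess risk is at least $rL\delta/144$,
which proves~\eqref{eq:general}.\qed

\section{Discussion}\label{sec:discussion}

Both notions of privacy enter the lower bounds only through the posterior means
$m_{ij}$. The logarithm on the $\ell_1$-ball appears because, with $k$ possible
locations for the bias, Cauchy--Schwarz tolerates a likelihood ratio with
variance of order $k$. That step needs bounds $a_{ij}$ that are fixed in
advance. It does not cover methods that redesign the channel after seeing
earlier messages, a model outside the theorems of~\cite{DJW} that is studied
in~\cite{ACMT}.

\appendix

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

Write $Y=Z/M$, so that $Y\in\B_p(1)$ and $\E[Y\mid X]=\rho X$. If $\rho=1$,
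then $Y=X$ because $X$ is an extreme point. Assume that $\rho<1$. For
$\lambda>0$, $x\in\V$ and $y\in\B_p(1)$, put
\[
  G(x,y)=\frac{e^{\lambda\ip xy}}{N(y)},
  \qquad N(y)=\sum_{x\in\V}e^{\lambda\ip xy}.
\]
By symmetry, $N$ takes a single value $N_0$ on $\V$. It is strictly convex, so
$N<N_0$ elsewhere in $\B_p(1)$.

On $\V\times\V$, the matrix $G$ is symmetric and stochastic. Its row $x$ has
mean $x\tanh\lambda$ if $p=\infty$, and mean
$x\sinh\lambda/(\cosh\lambda+d-1)$ if $p=1$. Choose $\lambda$ so that this mean
is $\rho x$. Every row then has entropy $H_0=\log N_0-\lambda\rho\|x\|_2^2$.
Moreover, $G$ carries $P_v$ to $P_{\rho v}$. For $p=\infty$ this holds because
$G$ flips the coordinates independently. For $p=1$ it holds because
$\sum_x(1+\ip vx)G(x,y)=1+\rho\ip vy$. It remains to show that $Q$ acts as $G$
on vertices.

One channel in $\Q_p(L,M)$ rounds $g/L$ to a random vertex with mean $g/L$,
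applies $G$, and multiplies by $M$. (For $p=\infty$, round using $P_{g/L}$. For
$p=1$, pick $\sign(g_j)e_j$ with probability $|g_j|/L$, and a uniform vertex
with the remaining probability.) Its output has entropy at most $\log|\V|$, and
conditional entropy at least $H_0$ given $g$. Hence $I^*\le\log|\V|-H_0$.

Now let $X$ be uniform on $\V$ and feed $LX$ to $Q$. Optimality gives
$H(X\mid Y)\ge H_0$. On the other hand, Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
  H(X\mid Y)\le-\E\log G(X,Y)
  =\E\log N(Y)-\lambda\rho\,\E\|X\|_2^2\le H_0.
\end{equation}
Both inequalities are therefore equalities. The second forces $Y\in\V$ almost
surely, and the first forces $\Pr(X=x\mid Y)=G(x,Y)$.

It follows that $G$ carries the law of $Y$ to the uniform law. The matrix $G$
is a positive multiple of the Gaussian kernel matrix
$(e^{-\lambda\|x-y\|_2^2/2})_{x,y\in\V}$, so it is positive definite and hence
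invertible. It fixes the uniform law, so $Y$ is uniform. Bayes' rule now gives
$\Pr(Y=y\mid X=x)=G(x,y)$.\qed

\section{Achievability by stochastic mirror descent}\label{app:upper}

\subsection{Achievability in Theorems~\ref{thm:4} and~\ref{thm:5}}

We use the half-space mechanism of~\cite{DJW}.

\begin{lemma}\label{lem:mech}
For $p\in\{2,\infty\}$, there is an unbiased $\alpha$-differentially private
channel from $\B_p(L)$ to $\B_p(L\sqrt{3d}/\tau)$, where
$\tau=\tanh(\alpha/2)$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on the extreme points of $\B_p(1)$. Round $g/L$ to a random
extreme point $x$ with mean $g/L$; for $p=2$, use the two ends of a diameter
through $g/L$. Draw $Y$ with density $1+\tau\sign\ip xu$ relative to the law of
$U$. This is $\alpha$-differentially private because
$(1+\tau)/(1-\tau)=e^\alpha$.

For fixed $x$, put $W=\ip xU/\|x\|_2^2$. By symmetry,
$\E[Y\mid x]=\tau\,\E|W|\,x$, and $\E|W|$ does not depend on $x$. On both the
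sphere and the cube, $\E W^2=1/d$ and $\E W^4\le3/d^2$. H\"older's inequality
gives $\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge1/\sqrt{3d}$. Output
$LY/(\tau\,\E|W|)$.
\end{proof}

For a linear loss, applying this channel to $\phi(X_i)$ is non-interactive.
Then~\eqref{eq:md} holds with $M\le CL\sqrt d/\alpha$. Its first line gives the
rate in Theorem~\ref{thm:4}. Its second line gives the rate
in~\eqref{eq:linear}, since $\B_p(L)\subset\B_2(L)$ and
$\B_q(r)\subset\B_2(rd^{1/2-1/q})$. In both theorems, the choice $\hat\theta=0$
has excess risk at most $rL$ by H\"older's inequality.\qed

\subsection{Proof of Corollary~\ref{cor}}

In parts (a) and (b), the bounds~\eqref{eq:md} and the choice $\hat\theta=0$
match Theorems~\ref{thm:1}(b) and~\ref{thm:2} as functions of $M$. It suffices
to compare $I^*$ with $d\rho^2$. For $p=\infty$, Appendix~\ref{app:opt} gives
\[
  I^*=\frac d2\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big]
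  =d\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)}\asymp d\rho^2.
\]

For $p=1$, consider the channel that keeps the rounded vertex with probability
$\rho$, otherwise draws a uniform vertex, and multiplies by $M$. Each of its
output laws has $\chi^2$-divergence, and hence Kullback--Leibler divergence, at
most $(2d-1)\rho^2$ from the uniform law. Thus $I^*\le2d\rho^2$. Conversely,
the bound $H(X\mid Y)\le\log N_0-\lambda\rho$ in~\eqref{eq:gibbs} is valid for
every $\lambda>0$. If $M\ge dL$, take $\lambda=d\rho\le1$ and use
$\cosh\lambda-1\le2\lambda^2/3$ to get
\[
  I^*\ge\lambda\rho-\log\Big(1+\frac{\cosh\lambda-1}d\Big)\ge\frac{d\rho^2}3.
\]

In part (c), we must have $M\le L\sqrt{3d}/\tanh(\alpha/2)$. Otherwise
Lemma~\ref{lem:mech} would give a channel in $\Q_\infty(L,M)$ with a smaller
privacy level. Now~\eqref{eq:md} and the choice $\hat\theta=0$ match
Theorem~\ref{thm:3}.\qed

\end{document}
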